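# Nearly Optimal Nonlinear Embeddings into Triply Logarithmic Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to a polynomial, how far the dimension of intrinsically low-dimensional Euclidean data can be reduced. Every $n$-point set $V\subset\mathbb R^d$ of bounded doubling dimension embeds into $\mathbb R^m$ with distortion $D$, where both $m$ and $D$ are at most $(\log\log\log n)^{O(1)}$. Conversely, for some such sets every embedding has $m\log(2D)=\Omega(\log\log\log n)$. The Lang–Plaut problem, recently answered in the negative, asked whether $m$ and $D$ can both be bounded. Our results show that the true rate is a power of the triple logarithm.**

## I. Introduction

A map $f:V\to\mathbb R^m$, defined on $n$ points of $\mathbb R^d$, has *distortion* at most $D$ if, after rescaling,
$$|x-y|\le |f(x)-f(y)|\le D|x-y|\qquad(x,y\in V).$$
The Johnson–Lindenstrauss lemma [1] gives constant distortion with $m=O(\log n)$. Grant, Hegde and Indyk [2] ask whether one can do better by inspecting a data set that has hidden low-dimensional structure. They study this question for orthonormal projections.

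We study it for arbitrary maps. A set has *doubling dimension* at most $k$ if each of its balls is covered by $2^k$ balls of half the radius. Any set that embeds with bounded distortion in bounded dimension has bounded doubling dimension, so this is the weakest structure that could suffice. Lang and Plaut [3], and Gupta, Krauthgamer and Lee [4], asked whether it does suffice. A counterexample appeared in [5]. This leaves the quantitative question: how fast must $m$ and $D$ grow with $n$?

### A. Our Contributions

- Every $n$-point Euclidean set of doubling dimension at most $k$ has an embedding with $m,D\le C_k(\log\log\log n)^{C}$, where $C$ is absolute (Theorem 5.1). The bound is independent of $d$ and of the ratio between the largest and smallest distances.
- For an absolute $k_0$, some sets of doubling dimension at most $k_0$ require $m\log(2D)=\Omega(\log\log\log n)$ (Theorem 6.1).

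Thus, for every fixed $k\ge k_0$, the worst-case optimum of $\max\{m,D\}$ is
$$(\log\log\log n)^{\Theta(1)}.$$
Our exponent $C$ is large and has not been optimized. We do not obtain distortion $1+\epsilon$, and we do not analyze running time.

The upper bound builds a map from coarse scales to fine ones. The difficulty is that small increases of the derivative accumulate over many scales. Straight lines in the data make this hard to avoid, since bending a line stretches it.

We control the large singular values of the derivative by an exponential potential. Where $V$ extends far in their directions, we make the new perturbations nearly constant in those directions. Where it does not, a heat flow gives a contraction that pays for the perturbations.

### B. Applications

- *Proximity search.* After an embedding, the points within distance $r$ of a data point occupy $(2D)^{O(m)}$ cells whose preimages have diameter at most $r$. Our two theorems show that the best worst-case value of the exponent $m\log(2D)$ is $(\log\log\log n)^{\Theta(1)}$. To our knowledge, no bound $o(\log\log n)$ was known.
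- *The value of Euclidean structure.* General doubling metrics can require distortion $\Omega(\sqrt{\log n})$ in any Euclidean dimension [4], [6]. Theorem 5.1 shows that essentially all of this loss comes from entering Hilbert space, and very little from reducing the dimension of a doubling set inside it.

### C. Prior Work

Linear maps cannot exploit the doubling property to preserve all distances [7, Remark 4.1]. Doubling metrics embed in bounded dimension with distortion $O(\log^{1+\theta}n)$ [8]; see [9] for trade-offs. Bounds independent of $n$ are known after the metric is raised to a power below one [10], [11]. For subsets of Hilbert space these have been sharpened in [12]–[14]. Theorem 6.1 is a quantitative form of [5].

Several ideas below are borrowed. Successive perturbations at finer scales go back to Nash [15]. The hyperbolic cosine potential comes from discrepancy theory [16], [17], and the sampling in Lemma 1 follows Bourgain [18]. The lower bound uses the recursion of Laakso [6] and Lang–Plaut [3]. It also forces parallel copies to have nearly constant displacement and then applies a packing argument, an idea that we credit to [5].

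## II. Smooth Covers

In Sections II–V, $V$ has $n$ points and doubling dimension at most an integer $k\ge1$. The constants $c,C$ and those in $O(\cdot)$ depend only on $k$. Put
$$H=\max\{\lceil\ln\ln n\rceil,H_0\},\quad L=e^H,\quad \lambda=\lceil\ln H\rceil,\quad K=\lambda^{20},\quad m=2K^{16}.$$
The integer $H_0=H_0(k)$ is large enough that the finitely many inequalities we use of the forms $C\le\lambda$ and $\lambda^C\le H$ hold. By padding, assume $d\ge m$. Fix a smooth nonincreasing $\chi$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. We use these standard facts [19]:

- Each singular value is $1$-Lipschitz in the operator norm.
- $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for $X,Y\succeq0$.
- $\operatorname{tr}e^X$ is convex on symmetric matrices, and $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ (Golden–Thompson).

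A *system* consists of inner-product norms $|\cdot|_0\le\dots\le|\cdot|_J\le|\cdot|$, with $J=O(H)$, and a *class* $j(z)\in\{0,\dots,J\}$ for each $z\in V$. Write $V_j=\{z:j(z)\le j\}$. We require:

**(S1)** There is a subspace $T_0$ of dimension at most $2k$ such that the unit ball of $|\cdot|_0$ lies in $T_0$ plus the unit ball of $|\cdot|_J$.

**(S2)** For $L^{-3}\le r\le1$ and $\rho\ge1$, the part of $V_j$ in any $|\cdot|_j$-ball of radius $\rho r$ is covered by $(H\rho)^{O(1)}$ such balls of radius $r$.

Let $\mathcal E(z,r)=\{x:|x-z|_{j(z)}\le r\}$. We need cutoff functions that vary slowly on each of these ellipsoids.

**Lemma 1:** Given a system and $L^{-3}\le r\le1$, there are finitely many smooth functions $\zeta:\mathbb R^d\to[0,1]$, centers $z_\zeta\in V$, smooth functions $0\le\varphi_\zeta\le\zeta$ with $\sum\varphi_\zeta\le1$, and smooth $\sigma_1,\dots,\sigma_K:\mathbb R^d\to[0,1]$, with the following properties.

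(a) The $\zeta$ form at most $K$ families, each with disjoint supports, and $\operatorname{supp}\zeta\subset\mathcal E(z_\zeta,Kr)$.

(b) For each $x\in V$, some $\zeta$ equals $1$ on the Euclidean ball $B(x,r/K)$, and $\sum\varphi_\zeta=1$ on that ball.

(c) For $s=1,2$, each of $\|D^s\sigma_b\|$, $\sum_\zeta\|D^s\zeta\|$ and $\sum_\zeta\|D^s\varphi_\zeta\|$ is at most $K/r^s$. This holds everywhere with respect to $|\cdot|_J$, and on each $\mathcal E(z,r)$ with respect to $|\cdot|_{j(z)}$.

(d) If $x,y\in V$, $|x-y|_0>2Kr$ and $|x-y|\le Hr$, then $\sigma_b(x)=1$ and $\sigma_b(y)=0$ for some $b$.

*Proof:* **Nets.** Let $\Omega_j=\bigcup_{z\in V_j}\mathcal E(z,r)$, and let $P_j$ be a maximal $10r$-separated subset of $\Omega_j$. Distances involving $P_j$ are measured in $|\cdot|_j$. We claim that a ball of radius $\rho r$ contains $(H\rho)^{O(1)}$ points of $P_j$.

Apply (S2) to each class $i\le j$. It covers the part of $\Omega_j$ in the ball by $(H\rho)^{O(1)}$ balls of radius $2r$ in the various norms $|\cdot|_i$. By (S1), each of these lies within $|\cdot|_j$-distance $2r$ of a translate of $T_0$. Projecting onto that translate and comparing volumes bounds its contribution by $O(\rho)^{2k}$. This proves the claim.

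For $U\subset P_j$ and $a\in\{10r,20r\}$, define
$$\chi_{U,a}(x)=1-\chi\Big(3\sum_{y\in U}\chi(|x-y|_j/a)^\lambda\Big).$$
This equals $1$ within distance $2a$ of $U$ and vanishes beyond $3a$. Its derivatives vanish unless the inner sum is at most $1$. In that case Hölder's inequality and the claim give $\sum_y\chi(|x-y|_j/a)^{\lambda-2}\le H^{O(1/\lambda)}=O(1)$. Hence the $s$-th derivative is $O(\lambda^s/r^s)$ with respect to $|\cdot|_j$.

**Clusters.** We cover $P_j$ by $O(\lambda^2)$ families of clusters. Clusters have diameter $O(\lambda^2r)$, and those in one family are at least $200r$ apart.

To form a family, sample the points of $P_j$ independently with probability $2^{-i}$. Assign $x$ to a sampled point if that point is within $200\lambda^2r$ and every other sampled point is at least $200r$ farther away. The triangle inequality gives the required separation.

For each $x$, the claim provides $t<\lambda^2$ such that enlarging the radius around $x$ from $200tr$ to $200(t+1)r$ at most doubles the number of net points. For a suitable $i=O(\lambda)$, with constant probability the larger ball contains exactly one sample and that sample lies in the smaller ball. Then $x$ is assigned.

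Repeat each density $C\lambda$ times. The event that $x$ is never assigned depends on $H^{O(1)}$ other such events, and its probability is an arbitrarily large negative power of $H$. The local lemma [20] says that events of probability at most $p$, each independent of all but $\Delta$ others, can all be avoided if $ep(\Delta+1)\le1$. This gives the cover.

**Choosing a norm.** Put $t_j=\chi_{P_j,10r}$, so $t_j=1$ on $\Omega_j$. Choose smooth $\eta_-,\eta_0,\eta_+:[0,1]\to[0,1]$, supported respectively in $[0.55,1]$, $[0.05,0.95]$, $[0,0.45]$, and equal to $1$ respectively on $[0.6,1]$, $[0.1,0.9]$, $[0,0.4]$.

Form a binary search tree on $\{0,\dots,J\}$. A node $\{a,\dots,b\}$ has class $j=\lfloor(a+b)/2\rfloor$. If $a<b$, its edges to $\{a,\dots,j\}$ and $\{j+1,\dots,b\}$ carry the factors $\eta_-(t_j)$ and $\eta_+(t_j)$. Let $a_\nu$ be the product of the factors on the path to $\nu$, multiplied by $\eta_0(t_j)$ if $\nu$ is an internal node of class $j$. The following hold.

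- Distinct nodes at one depth have disjoint supports.
- On $\mathcal E(z,r)$ we have $t_j=1$ for every $j\ge j(z)$. So nodes of class greater than $j(z)$ vanish there, and all nonconstant factors use norms of index less than $j(z)$.
- For $x\in V$, some node of class $j$ has $a_\nu=1$ on $B(x,r/K)$ and $t_j(x)>0$. To find it, move left when $t_j(x)\ge0.7$, move right when $t_j(x)\le0.3$, and stop otherwise. A leaf of class $j<J$ is reached only after a left move at $j$, and $t_J(x)=1$.

Take the functions $\zeta=a_\nu\chi_{U,20r}$, where $\nu$ has class $j$ and $U$ is a cluster of $P_j$. Group them by depth and cluster family, obtaining $O(\lambda^3)$ families. Choose $z_\zeta\in V_j$ so that $\mathcal E(z_\zeta,r)$ meets $U$. If $Z_i$ is the sum of family $i$, put $\varphi_\zeta=\zeta\prod_{i'<i}(1-Z_{i'})$ for $\zeta$ in family $i$. This gives (a) and (b). The product rule gives (c) for $\zeta$ and $\varphi_\zeta$.

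**Labels.** Say that two members of a family conflict if their supports are within Euclidean distance $Hr$. Order the family by increasing node class. By the claim, each member conflicts with $H^{O(1)}$ earlier ones.

Greedily give conflicting members distinct binary labels of length $O(\lambda)$, all with the same positive number of ones. For each family and bit position, let $\sigma_b$ be the sum of the members whose bit is one. Pad the list with zero functions. These functions satisfy (c).

In (d), choose $\zeta$ with $\zeta(x)=1$. By (a), $\zeta(y)=0$. At most one member of the same family is nonzero at $y$, and it conflicts with $\zeta$. A suitable bit therefore exists. ∎

## III. Steps in the Matrix Ball

We next separate pairs over a range of $O(H)$ scales while keeping the derivative almost contractive.

Fix a *phase*, an integer $0\le i\le50\log_2H$, and put $r_t=2^{-i}H^{-50t}$. A pair $x,y\in V$ is *in phase* if $L^{-2}\le|x-y|\le L^{-1}$ and $20Kr_t\le|x-y|\le40Kr_t$ for some $t$. Every distance in $[L^{-2},L^{-1}]$ is in phase for one of the $O(\lambda)$ phases.

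Let $T$ be a subspace, and write $v=v_T+v_\perp$ for the orthogonal decomposition. Suppose we have a system with $T_0\subset T$ and
$$|v|_j^2=|v_\perp|^2+|v_T|_j^2,\qquad |v_T|_J\le H^{-2}|v_T|. \tag{1}$$

**Lemma 2:** Let $K^{16}\le m'\le m$, and let $B_0:T^\perp\to\mathbb R^{m'}$ be linear with $\|B_0\|\le1$. There is a smooth $u$ with $|u|\le H^{-2}$, $\|Du\|\le H$ and $\|D^2u\|\le2HL^3$, such that $f(x)=B_0x_\perp+u(x)$ satisfies:

(a) For $z\in V$, the map $Df(z)|_{T^\perp}$ has norm at most $1+H^{-2}$ and at most $5K^3$ singular values above $1/2$.

(b) For $z\in V$ and $v\in T$, $|Df(z)v|\le H|v|_{j(z)}$.

(c) $f$ is $O(1)$-Lipschitz on $V$.

(d) If $x,y$ are in phase and $|(x-y)_\perp|\ge|x-y|/2$, then $|f(x)-f(y)|\ge K^{-6}|x-y|$.

*Proof:* Set $\delta=H^{-4}$, $s=K^{-3}$ and $f_0(x)=B_0x_\perp$. We construct $f_t=f_{t-1}+u_t$ for every $t\ge1$ with $r_t\ge L^{-3}$. There are fewer than $H$ steps.

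Before step $t$, put $r=r_t$, $\Lambda=(1+3\delta)^t$ and $A(z)=\Lambda^{-1}Df_{t-1}(z)|_{T^\perp}$. We maintain $\|A(z)\|\le1-\delta$ on $V$, which holds initially. For such a matrix define
$$S=(I-A^{\mathsf T}A)^{1/2},\quad N=(I-AA^{\mathsf T})^{1/2},\quad \Phi(A)=-\ln\det(I-A^{\mathsf T}A).$$
Then $S\succeq H^{-2}I$ and $\|A\|_F^2\le\Phi(A)\le5\lambda\|A\|_F^2$.

**The update.** Apply Lemma 1 at scale $H^{20}r$. For each $\zeta$, let $A_\zeta,S_\zeta,N_\zeta$ be the matrices at $z_\zeta$. The norms
$$\big(|S_\zeta v_\perp|^2+|v_T|_j^2\big)^{1/2}$$
again form a system, because they are smaller than the original norms by a factor of at most $H^2$. Apply Lemma 1 to this system at scale $r$. Denote its partition, centers and labels by $\varphi_\xi$, $z_\xi$ and $\sigma_{\zeta,b}$, and put
$$w_\zeta(x)=\sum_\xi\varphi_\xi(x)S_\zeta(x-z_\xi)_\perp.$$
We have $|w_\zeta|\le Kr$. By Lemma 1(a)–(c), at points of $V$,
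$$Dw_\zeta|_{T^\perp}=(I+E_\zeta)S_\zeta,\qquad\|E_\zeta\|_1\le K^2. \tag{2}$$

Reserve $K^2$ disjoint blocks of $K^{14}$ coordinates, one for each choice of a family and an index $b$. Let $p_{\zeta,b}$ be the coordinate vector of a shortest row of $A_\zeta$ in the block for $b$ and the family of $\zeta$. Define
$$u_t=\Lambda s\sum_\zeta N_\zeta\Big(-\varphi_\zeta A_\zeta w_\zeta+\frac rK\,\zeta\sum_b\sigma_{\zeta,b}\,p_{\zeta,b}\Big).$$
The first term removes unused derivative, and the second separates pairs. The product rule gives
$$|u_t|\le r,\qquad\|Du_t\|\le C/K,\qquad\|D^2u_t\|\le H/r. \tag{3}$$
These bounds hold everywhere with respect to $|\cdot|_J$, and on $\mathcal E(z,r)$ with respect to $|\cdot|_{j(z)}$. Summing them gives (b) and the bounds on $u$.

**The invariant.** Apply (3) to the earlier steps, along the segment from $z_\zeta$ to a point $x\in\operatorname{supp}\zeta$. This gives $\|A(x)-A_\zeta\|\le H^{-20}$.

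Fix $x\in V$. In $Du_t(x)$, first use (2). Then replace the outer factors $A_\zeta,S_\zeta,N_\zeta$ by their values at $x$, and discard the derivatives of $\zeta$ and $\varphi_\zeta$. The total error is $O(H^{-9})$. Up to this error, $\Lambda^{-1}Df_t(x)|_{T^\perp}$ equals
$$A'=A+NZS,\qquad Z=-sA+sE,\qquad\|E\|_1\le2K^2.$$
Here the labels contribute to $E$ at most $K^2$ rank-one matrices, each of norm at most one.

Since $A^{\mathsf T}N=SA^{\mathsf T}$,
$$I-A'^{\mathsf T}A'=SMS,\qquad M=I-A^{\mathsf T}Z-Z^{\mathsf T}A-Z^{\mathsf T}N^2Z.$$
As $\|Z\|\le3/K$, we have $M\succeq I/2$, so $\|A'\|<1$. The matrix $M_0$ obtained by setting $E=0$ satisfies $M_0\succeq I+sA^{\mathsf T}A$ and $\|M-M_0\|_1\le6sK^2$. Therefore
$$\Phi(A')=\Phi(A)-\ln\det M\le\Phi(A)-\tfrac s2\|A\|_F^2+12sK^2.$$

Now restore the error and divide by $1+3\delta$. The result has norm at most $1-\delta$, and the error adds $O(mH^{-9}/\delta)\le sK^2$ to the potential. Thus
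$$\Phi_{\rm new}\le\Big(1-\frac s{10\lambda}\Big)\Phi+13sK^2.$$
Initially $\Phi\le5\lambda m$, so $\Phi\le K^3$ after $K^4$ steps and at all later times. The final normalizing factor is at most $1+H^{-2}$. This proves (a).

**Distances.** At every stage, (1) and (b) give $\|Df_t\|\le3$ on $V$. Given $x,y$, the steps with $r_t\ge H|x-y|$, together with $f_0$, contribute $O(|x-y|)$ by Taylor's theorem. The next update is $1$-Lipschitz, and all later ones have total size $O(|x-y|)$. This proves (c).

For (d), put $v=y-x$ and take the step $t$ with $20Kr\le|v|\le40Kr$. Since $r\le1/L$, we have $t>K^4$. With $A=A(x)$, equations (1) and (3) give
$$f(y)-f(x)=\Lambda Av_\perp+u_t(y)-u_t(x)+O(|v|/H). \tag{4}$$
If $|Av_\perp|\ge|v|/4$, then (3) finishes the proof.

Otherwise choose $\zeta$ equal to one at both points. Then $|S_\zeta v_\perp|\ge|v|/4>2Kr$, so some $\sigma_{\zeta,b}$ differs by one at $x$ and $y$. For $p=p_{\zeta,b}$ we have $|A_\zeta^{\mathsf T}p|^2\le K^3/K^{14}$. Hence every $\zeta'$ that is nonzero at $x$ or $y$ satisfies
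$$|(N_{\zeta'}-I)p|\le|A_{\zeta'}^{\mathsf T}p|\le2K^{-11/2}.$$
The other label terms use other coordinate blocks. The $p$-coordinate of (4) therefore has magnitude at least
$$sr/K-O(K^{-11/2}|v|)\ge K^{-6}|v|.\qquad∎$$

## IV. Heat Flow

Lemma 2 loses a factor $1+H^{-2}$, which is too much to repeat $\log n$ times. In this section we reduce the loss to a negative power of $L$.

The next lemma assigns classes according to how far $V$ extends along the range of a matrix $W$. It also supplies a contraction, of strength $\Gamma$, where that extent is short.

**Lemma 3:** Let $W\succeq0$ have rank at most $2k$ and trace at most $L^{10}$, with eigenvalues $w_1\ge w_2\ge\cdots$. Put $J=31H$ and $\tau_j=2^{-j}$. There are a smooth $\psi:\mathbb R^d\to\mathbb R$, a function $\Gamma:V\to[1,\infty)$, and classes $j(z)$ such that:

(a) $|\nabla\psi|\le H^3$, $\|\nabla^2\psi\|\le H^3$ and $\|\nabla^3\psi\|\le H^3L^3$.

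(b) On $V$, $\operatorname{tr}(W\nabla^2\psi)\ge2\Gamma-H^2$ and $\|W^{1/2}\nabla^2\psi\|_F^2\le H^3\Gamma$.

(c) $2^{j(z)}+w_{2k}\le C\Gamma(z)$.

(d) Condition (S2) holds for the norms $\|v\|_{(j)}=|(I+\tau_jW)^{-1/2}v|$.

*Proof:* Let $r$ range over the $O(H)$ powers of two in $[L^{-3}/16,1]$. Put
$$g_r(x)=\prod_y\big(1-\chi(|x-y|/r)\big),$$
where $y$ ranges over a maximal $r$-separated subset of $V$. This function vanishes within distance $r$ of $V$ and equals one beyond $3r$. Only $O(1)$ factors are active at any point, so $\|D^sg_r\|=O(r^{-s})$ for $s\le3$. Nonnegativity and the Hessian bound give $|\nabla g_r|^2\le Cg_r/r^2$.

For a standard Gaussian vector $Z$, define
$$G_{r,\tau}(x)=\mathbb E\,g_r(x+r\sqrt\tau\,W^{1/2}Z),$$
$$\psi=\sum_r r^2\int_{\tau_J}^2G_{r,\tau}\frac{d\tau}\tau,\qquad \Gamma=1+\sum_r\int_{\tau_J}^2G_{r,\tau}\frac{d\tau}{\tau^2}.$$
Part (a) follows from the bounds on $g_r$.

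On $V$, the fourth-moment inequality gives $G_{r,\tau_J}\le3\tau_J^2L^{20}\le\tau_J$. Also $\partial_\tau G_{r,\tau}=\tfrac12r^2\operatorname{tr}(W\nabla^2G_{r,\tau})$. Integration by parts in $\tau$ proves the first half of (b).

Gaussian integration by parts and Bessel's inequality give
$$\|W^{1/2}\nabla^2G_{r,\tau}\|_F^2\le\frac{\mathbb E|\nabla g_r(x+r\sqrt\tau W^{1/2}Z)|^2}{r^2\tau}\le\frac{CG_{r,\tau}}{r^4\tau}.$$
Cauchy–Schwarz over $r$ and $d\tau/\tau$, of total mass $O(H^2)$, proves the second half.

Let $j(z)$ be the least $j$ such that $G_{r,\tau_i}(z)\le1/2$ for all $r$ and all $j\le i\le J$. Comparing Gaussian densities gives $G_{r,\tau'}\ge2^{-k}G_{r,\tau}$ for $\tau\le\tau'\le2\tau$. If $j(z)>0$, integration over $[\tau_{j(z)-1},2\tau_{j(z)-1}]$ gives $\Gamma(z)\ge c2^{j(z)}$. For $j(z)=0$ this is trivial.

Next suppose $\tau w_{2k}\ge\kappa^2$, where $\kappa$ is a large constant. The Gaussian displacement then has an independent summand that is isotropic in $2k$ dimensions, with standard deviation $\kappa r$. Condition on the other summand.

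With probability at least $3/4$, the isotropic part has length at most $\kappa r\sqrt{8k}$. In that range, the $3r$-neighborhood of $V$ is covered by $O(\kappa^k)$ balls of radius $4r$, each of probability $O(\kappa^{-2k})$. Hence $G_{r,\tau}\ge1/2$. Integrating from $\tau=\kappa^2/w_{2k}$ proves the rest of (c) when $w_{2k}\ge\kappa^2$. The other case is trivial.

For (d), fix $r$ and $\tau=\tau_j$. It suffices to bound by $O(\rho)^{3k}$ the size of an $8r$-separated subset of $V_j$ with diameter at most $\rho r$, both measured in $\|\cdot\|_{(j)}$.

Write $x=x'+x''$, where $x'$ is the component in the eigenspaces with $\tau w_i\ge1$. Split the subset into $O(\rho)^{2k}$ groups in which $\|x'-y'\|_{(j)}\le r/10$. Fix $y$ in one group. Replacing $x'$ by $y'$ changes the Gaussian law by at most $1/4$ in total variation. Thus $G_{r,\tau}(y'+x'')\le3/4$ for every $x$ in the group.

For some value of $Z$, at least a quarter of the points $y'+x''+r\sqrt\tau W^{1/2}Z$ are therefore within $3r$ of $V$. Their mutual Euclidean distances lie between $7r$ and $2\rho r$. The doubling property bounds their number by $O(\rho)^k$. ∎

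For an $m\times d$ matrix with singular value decomposition $A=\sum_{i\le m}s_ip_iq_i^{\mathsf T}$, where $s_1\ge s_2\ge\cdots$, put
$$\Psi(A)=\sum_{i\le m}\cosh s_i.$$
If $\widehat A=\left(\begin{smallmatrix}0&A\\A^{\mathsf T}&0\end{smallmatrix}\right)$, then $\operatorname{tr}e^{\widehat A}=2\Psi(A)+d-m$. So $\Psi$ is convex. For $\|\Delta\|\le1$, Golden–Thompson and $e^{\widehat\Delta}\preceq I+\widehat\Delta+\widehat\Delta^2$ give
$$\Psi(A+\Delta)\le\Psi(A)+m\|\Delta\|^2+\sum_i\sinh s_i\,\big(p_i^{\mathsf T}\Delta q_i+|\Delta^{\mathsf T}p_i|^2+|\Delta q_i|^2\big). \tag{5}$$

**Lemma 4:** Fix a phase, and suppose $\Psi(A)\le L^{10}$. There is a smooth $u:\mathbb R^d\to\mathbb R^m$ with $|u|\le1$, $\|Du\|\le H^3$ and $\|D^2u\|\le L^4$, such that:

(a) $\Psi(A+Du(z))\le\Psi(A)+2L^2$ for every $z\in V$.

(b) $u$ is $O(H)$-Lipschitz on $V$.

(c) Every pair in phase satisfies $|A(x-y)+u(x)-u(y)|\ge HK^{-6}|x-y|$.

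*Proof:* Note that $s_1\le11H$, and put $\alpha=H^{-10}$. We choose an index $b<m/2$ and a barrier $s_*\ge H$, so that $s_i\ge s_*$ for $i\le b$ and $s_i\le s_*$ for $i>b$. Let $a=\max\{H,s_{2k}-20\ln H\}$.

- *Case 1: $s_{m/2}\le a$.* Take $s_*=a$, and let $b$ count the singular values above it.
- *Case 2: $s_{m/2}>a$.* The values $s_{2k},\dots,s_{m/2}$ lie in an interval of length $20\ln H$. Hence there is $b\ge2k$ with $b+K^4\le m/2$ and $s_{b+K^4}\ge s_{b+1}-1$. Take $s_*=s_{b+1}$.

Put $b'=\min\{b,2k\}$ and
$$T=\operatorname{span}(q_1,\dots,q_b),\qquad W=\sum_{i\le b'}\sinh(s_i)\,q_iq_i^{\mathsf T},\qquad U=\sum_{i\le b'}p_iq_i^{\mathsf T}.$$
Apply Lemma 3 to $W$. If $s_*>H$, then $b\ge2k$ and $s_*\le s_{2k}$. Whenever $b\ge2k$, Lemma 3(c) gives $e^{s_{2k}}\le C\Gamma$. In particular, $e^{s_*}\le L+C\Gamma$ always holds.

Use the classes from Lemma 3 and the norms
$$|v|_j^2=|v_\perp|^2+\alpha^2\|v_T\|_{(j)}^2.$$
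These are within a factor $H^{10}$ of $\|\cdot\|_{(j)}$. They therefore form a system, with $T_0$ the range of $W$, and they satisfy (1).

Apply Lemma 2 to $B_0=s_*^{-1}\sum_{i>b}s_ip_iq_i^{\mathsf T}$, with target $\operatorname{span}(p_{b+1},\dots,p_m)$. Call the result $f$, and define $u$ by
$$Ax+u(x)=Ax_T-\alpha U\nabla\psi(x)+s_*f(x).$$
The bounds on $u$ and part (b) follow from Lemmas 2 and 3.

For (c), put $v=x-y$. If $|v_T|\ge|v|/2$, the first $b$ target directions give separation at least $(H/2-1)|v|$. Otherwise Lemma 2(d) applies in the remaining directions.

For (a), fix $z\in V$ and let $\Pi$ be the orthogonal projection onto $T$. Write $A+Du(z)=A_0+\Delta$, where
$$A_0=A\Pi+s_*Df(z)(I-\Pi),\qquad\Delta=-\alpha U\nabla^2\psi(z)+s_*Df(z)\Pi.$$
The matrix $A_0$ retains the first $b$ singular triples of $A$. Its other singular values are at most $s_*+1$, and at most $5K^3$ of them exceed $s_*/2$.

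In Case 1, these other values contribute at most $me^{s_*+1}\le L^2+CH\alpha^2\Gamma$ to $\Psi(A_0)$. In Case 2 they contribute at most
$$5K^3\cosh(s_*+1)+m\cosh(s_*/2)\le K^4\cosh(s_*-1),$$
which is no more than the contribution of the values they replace. In both cases,
$$\Psi(A_0)\le\Psi(A)+L^2+CH\alpha^2\Gamma. \tag{6}$$

Now apply (5) at $A_0$, noting that $\|\Delta\|\le2\alpha H^3$. Only the triples with $i\le b'$ contribute linear terms. Their sum is
$$-\alpha\operatorname{tr}(W\nabla^2\psi)\le-2\alpha\Gamma+1.$$
Their quadratic terms total at most
$$2\alpha^2\|W^{1/2}\nabla^2\psi\|_F^2+(s_*H)^2\sum_{i\le b'}\frac{\alpha^2w_i}{1+2^{-j(z)}w_i}\le H^5\alpha^2\Gamma,$$
by Lemma 2(b) and Lemma 3(b),(c). Every other triple has weight $O(L+\Gamma)$, so all remaining terms total at most $H^8\alpha^2(L+\Gamma)$.

Since $\alpha=H^{-10}$, the term $-2\alpha\Gamma$ absorbs every positive multiple of $\Gamma$ here and in (6). This proves (a). ∎

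## V. The Embedding

**Theorem 5.1:** Let $V\subset\mathbb R^d$ have $n\ge100$ points and doubling dimension at most $k$. Then $V$ has a Euclidean embedding whose dimension and distortion are both at most $C_k(\log\log\log n)^C$, where $C$ is absolute.

*Proof:* Let $\|\cdot\|_\Psi$ be the norm with unit ball $\{A:\Psi(A)\le L^{10}\}$. It satisfies
$$\|A\|/(11H)\le\|A\|_\Psi\le\|A\|,\qquad\|AR\|_\Psi\le\|A\|_\Psi\|R\|.$$
By convexity and Lemma 4(a), if $\|A\|_\Psi\le1$ then
$$\|A+\theta Du(z)\|_\Psi\le1+L^{-7}\qquad(z\in V,\ 0\le\theta\le1). \tag{7}$$

For each scale $\rho=L^e\operatorname{diam}V$ with $e\in\mathbb Z$, fix a maximal $L^7\rho$-separated subset of $V$. Color it from a common palette of $O(1)$ colors so that points of equal color are more than $6L^7\rho$ apart.

We build one map $F:\mathbb R^d\to\mathbb R^m$ for each color, each phase, and each $i\in\{0,\dots,39\}$. Start with $F=0$ and $\rho=L^{2+i}\operatorname{diam}V$. After every round divide $\rho$ by $L^{40}$, and stop when it is below the least distance in $V$. At the start of each round we maintain
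$$\|D^2F\|\le L^{-13}/\rho\ \text{ everywhere},\qquad \|DF\|_\Psi\le2\ \text{ on }V.$$
A round has two updates.

**Separation.** For each net point $y$ of the chosen color, put $\nu_y=\max\{1,\|DF(y)\|_\Psi\}$. Apply Lemma 4 to $V/\rho$ and $DF(y)/\nu_y$, obtaining $u_y$. Add
$$\chi\big(|x-y|/(L^7\rho)\big)\,\nu_y\rho\,u_y(x/\rho)$$
to $F$. These terms have disjoint supports. Their sum has size at most $2\rho$, has second derivative $O(L^4/\rho)$, and is $O(H)$-Lipschitz on $V$.

On each support, the old derivative is within $3L^{-6}$ of $DF(y)$. The derivative of the cutoff contributes $O(L^{-7})$. By (7), the quantity $\nu(x)=\max\{1,\|DF(x)\|_\Psi\}$ increases by at most $L^{-5}$ at each $x\in V$.

**Shrinking.** This update removes the dependence on the number of rounds. Put $\rho'=L^{-20}\rho$, and call $x\in V$ *heavy* if
$$|V\cap B(x,\rho')|>\tfrac12|V\cap B(x,8\rho')|.$$
Two heavy points within distance $6\rho'$ are within distance $2\rho'$. Otherwise their small balls would be disjoint subsets of both large balls.

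Choose a maximal set of heavy points with mutual distances above $6\rho'$. For each chosen $y$, add
$$-L^{-2}\chi(|x-y|/\rho')\,DF(y)(x-y).$$
The supports are disjoint. The update has size at most $\rho'$, Lipschitz constant at most one, and second derivative at most $1/\rho'$.

Up to an error of $L^{-5}$, it multiplies $DF(x)$ on the right by a matrix of norm $1+O(L^{-2})$. At a heavy point this matrix is exactly $(1-L^{-2})I$.

Consequently $\nu(x)$ does not increase over a round in which $x$ is heavy. In any other round it increases by $O(L^{-2})$. There are at most $\log_2n\le2L$ such rounds, because each halves the number of points near $x$. Thus $\nu(x)\le2$ throughout. The second-derivative invariant follows by summing the bounds on the updates.

**Distortion.** Fix $x,y\in V$ at distance $\ell$. The rounds with $\rho\ge L^{40}\ell$ contribute $O(H\ell)$ to $F(x)-F(y)$, by the invariants and Taylor's theorem. Those with $\rho\le\ell$ have total size $O(\ell)$. At most one round lies between, and it is $O(H)$-Lipschitz on $V$. So every map $F$ is $O(H)$-Lipschitz on $V$.

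Now choose $i$ so that some round has $L^{-2}\le\ell/\rho\le L^{-1}$. Choose a phase for this ratio, and the color of a net point within $L^7\rho$ of $x$. These choices depend only on $V$ and the pair.

The corresponding cutoff equals one at $x$ and $y$. Lemma 4(c) gives separation $HK^{-6}\ell$. Linearizing the earlier rounds costs $O(L^{-6}\ell)$, and later updates cost $O(L^{-18}\ell)$. Hence this map separates the pair by at least $\tfrac12HK^{-6}\ell$.

Concatenating the $O(\lambda)$ maps gives dimension $O(\lambda K^{16})$ and distortion $O(\sqrt\lambda K^6)$. Since $K=\lambda^{20}$ and $\lambda=O(\log\log\log n)$, the theorem follows. ∎

## VI. A Lower Bound

Notation is reset in this section, and all constants are absolute. We call a set *doubling* if its doubling dimension is bounded by an absolute constant.

**Theorem 6.1:** For every large $n$ there is a doubling Euclidean set of at most $n$ points such that every embedding into $\mathbb R^m$ with distortion $D$ satisfies $m\log(2D)\ge c\log\log\log n$.

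*Proof:* Let $N$ be a large even integer. We construct a doubling set of size $\exp\exp(N^{O(1)})$ that has no embedding with $(33D)^m<N$. This implies the theorem. Assume that inequality, so in particular $D\le N/33$.

The *stretch* of a segment is the distance between the images of its endpoints, divided by its length. If $t_e>0$, $\sum t_e=1$ and $\sum\Delta_e=v$, then
$$\sum_e\frac{|\Delta_e|^2}{t_e}=|v|^2+\sum_e\frac{|\Delta_e-t_ev|^2}{t_e}. \tag{8}$$

**Step 1: an adaptive construction.** We present points to an opponent, who assigns their images irrevocably and must keep every stretch in $[1/2,2D]$. Start with a pair at distance one, containing the origin. Put $h=N^{-4}$.

In a round with current pair $a,b$, write $\ell=|b-a|$ and $e=(b-a)/\ell$. Choose orthonormal vectors $u_0,\dots,u_N$ orthogonal to everything used before. Present
$$z_i=\tfrac12(a+b)+h\ell(ie+u_0),\qquad z_i'=z_i+h\ell u_i\qquad(1\le i\le N).$$
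The vectors $(f(z_i')-f(z_i))/(h\ell)$ lie in a ball of radius $2D$. Since $N>(33D)^m$, two of them, with indices $i<j$, are within $1/8$ of each other.

Next present $q=z_j+h\ell u_i$. As $|f(q)-f(z_j')|\ge h\ell/\sqrt2$, the image increments of the parallel segments $[z_i,z_j]$ and $[z_i',q]$ differ by at least $h\ell/2$. One of them therefore differs from $(j-i)h(f(b)-f(a))$ by at least $h\ell/4$.

Join that segment to $a$ and $b$, forming a path of three edges. Normalize $\ell=1$, and apply (8) with $t_e$ the extent of each edge in the direction from $a$ to $b$. The last sum is at least $h/(16N)$, and each edge has squared length at most $(1+18h^2)t_e^2$. Some edge thus has squared stretch exceeding that of $[a,b]$ by at least
$$h/(16N)-72D^2h^2\ge N^{-6}.$$
Subdivide this edge into $h^{-2}$ equal pieces. Its most stretched piece is the next current pair. The opponent must fail within $N^8$ rounds.

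The presented set is always doubling. If $\ell_t$ is the length in round $t$, then $h^3\ell_t\le\ell_{t+1}\le h^2\ell_t$. The points new in round $t$ form a doubling set, and each is at least $h^3\ell_t$ from every other point presented by the end of that round. All points from round $t$ onward lie in a ball of radius $2\ell_t$.

A ball of radius $\rho$ therefore meets at most one round with $h^3\ell_t>2\rho$. The rounds with $\ell_t\le\rho/16$ together have diameter at most $\rho/4$. Only $O(1)$ other rounds exist, which proves the doubling bound.

Record all possible choices of indices, edges and pieces in a tree of depth at most $3N^8+1$. Each node $\nu$ carries a doubling set $Y_\nu$, and these sets increase along branches. Put $E=2^{N^9}$. The tree has at most $E$ nodes, and each $Y_\nu$ is $1/E$-separated with at most $E$ points. We have proved:

> $(*)$ There are no maps $f_\nu:Y_\nu\to\mathbb R^m$, each extending its parent's map, with all stretches in $[1/2,2D]$.

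Translate all these sets by one new orthogonal unit vector. They now lie in a hyperplane at height one and in the ball of radius three.

**Step 2: placing all choices in one gadget.** Add a time coordinate. Put $Q=E^{12}$ and $\omega=Q^{-3N^8-3}$.

Give a node at depth $t\ge1$ an interval $I_\nu$ of length $Q^{-t}$, with a concentric *core* of length $|I_\nu|/E^6$. Center the root interval at $1/2$. Place the children's intervals disjointly inside their parent's core. All endpoints can be chosen to be multiples of $\omega$.

For each point $y$ new at $\nu$, draw a path from $(0,0)$ to $(1,0)$. It follows the time axis outside $I_\nu$, has constant offset $\omega y$ over the core, and is linear on the two remaining intervals. Its slopes are at most one. The *gadget* is the union of these paths and the axis. Cut it into edges at every endpoint of an interval or core.

Let $F$ have all stretches in $[1,D]$ on the vertices, and put $v=F(1,0)-F(0,0)$. We claim that some edge has squared stretch at least $|v|^2+\omega^2$.

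Suppose not. Apply (8) to the path of $y$, with $t_e$ the time extents. Since $\sum|e|^2/t_e\le1+54\omega^2/|I_\nu|$, the last sum in (8) is $O(D^2\omega^2/|I_\nu|)$. By Cauchy–Schwarz,
$$\big(F(t,\omega y)-tv\big)/\omega$$
varies by $O(D/E^3)\le E^{-2}$ over the vertex times in the core.

Define the image of $y$ to be this value at the left endpoint of that core. For any node, all of its points are present at the left endpoint of its own core. Their assigned images are within $E^{-2}$ of a map with stretches in $[1,D]$. Since the points are $1/E$-separated, this contradicts $(*)$ and proves the claim.

We also need two geometric properties. At a time whose deepest containing interval is $I_\nu$, the cross-section of the gadget is
$$\{0\}\cup\omega\big(Y_{\rm parent}\cup\theta(Y_\nu\setminus Y_{\rm parent})\big),\qquad0\le\theta\le1,$$
with $Y_{\rm parent}$ empty at the root. These cross-sections are doubling. Because slopes are at most one, slicing any ball at $O(1)$ times shows that the gadget is doubling.

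Distinct strands in this cross-section are at least $\omega\theta/(4E)$ apart. For a new point $y$ and an old point $y'$, this follows from
$$|\theta y-y'|\ge\max\{1-\theta,\ 1/E-3(1-\theta)\}.$$
The other cases are immediate. Moreover, $\theta$ is at least $Q$ times the time to the nearest cut. Together with the slope bound, this gives, for distinct edges $e,e'$ and $x\in e$,
$$\operatorname{dist}(x,e')\ge E\omega\operatorname{dist}(x,\partial e). \tag{9}$$

**Step 3: iteration.** Let $X_0$ be a unit segment, and now put $\ell_g=\omega^{2g}$. To obtain $X_{g+1}$, replace every edge of $X_g$ by a scaled gadget, using new orthogonal transverse directions. Then subdivide all edges to lengths in $[\ell_{g+1}/2,\ell_{g+1}]$.

Property (9) holds in every $X_g$. Indeed, assume it for $X_g$. The off-axis part of each new gadget lies within $3\omega\ell_g$ of the middle third of its edge. It is therefore at least $E\omega\ell_g/7$ from every other new gadget. This proves (9) for edges in different gadgets when either is off-axis. Pairs of axis edges inherit (9), and subdivision preserves it.

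Stop at $G=N^2\omega^{-2}$, and let $V$ be the vertex set of $X_G$. To check that it is doubling, take a ball of radius $\rho$. Let $g\le G$ be least with $\omega\ell_g\le\rho/100$, or take $g=G$ if there is none. Then $X_G$ lies within $\rho/25$ of $X_g$.

Consider the latest generation up to $g$ whose off-axis parts meet the concentric ball of radius $2\rho$. By the separation just proved, the part of $X_g$ in that ball lies in a single gadget. If there is no such generation, it lies in $X_0$. Both sets are doubling, so $V$ is doubling.

Each edge is replaced by $\exp(N^{O(1)})$ edges, and $G=\exp(N^{O(1)})$. Hence $|V|\le\exp\exp(N^{O(1)})$.

Finally, under an embedding with stretches in $[1,D]$, Step 2 increases the largest squared edge stretch by at least $\omega^2$ in each generation. After $G$ generations it is at least $N^2>D^2$, a contradiction. ∎
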